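# A short proof of the universal operator approximation theorem for encoder-decoder architectures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Encoder-decoder architectures are a standard tool for approximating operators with neural networks. Gödeke and Fernsel proved that every continuous operator between metric spaces with suitable approximation properties is the limit of a single sequence of such architectures, uniformly on all compact sets. Their proof passes through a compactness lemma for an infinite union of images and a result on compositions of convergent sequences of maps. We prove the theorem in full generality with no auxiliary lemma. Following the classical idea of continuous convergence, we test the error along one convergent sequence of inputs, after which a triangle inequality finishes the proof. We also observe that the output decoders need only be continuous.

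## 1 Introduction

Operator learning aims to approximate a map $G:\mathcal X\to\mathcal Y$ between infinite-dimensional spaces, such as the solution map of a differential equation, by models with finitely many parameters. Many of these models have the form
$$D\circ\varphi\circ E .$$
The encoder $E$ turns the input into finitely many numbers, a function $\varphi$ (usually a neural network) processes them, and the decoder $D$ builds an element of $\mathcal Y$ from the result. The operator networks of Chen and Chen [2] and DeepONets [7] are of this kind.

### 1.1 Related work on operator approximation theory

Universality of such architectures for continuous $G$ has been studied in two forms. We label them as in [4].

**(A) One sequence for each compact set.** Here a compact $K\subseteq\mathcal X$ is given first, and one seeks architectures converging to $G$ uniformly on $K$. This was achieved for spaces of continuous functions in [2] and for Banach spaces with the approximation property in [6, Lemma 22]. Oliveira and Pestov [8] treat arbitrary locally convex spaces, with encoders and decoders adapted to $K$ and $G$.

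**(B) One sequence for all compact sets.** Here the same sequence must converge uniformly on every compact set. Schwab, Stein and Zech [10, Theorem 3.1] obtained this for separable Hilbert spaces and Riesz bases; see also [11, Section 6.1]. The main result of Gödeke and Fernsel [4, Theorem 4.5] establishes (B) for metric spaces, with prescribed encoders and decoders that may be nonlinear. The input encoders may even be discontinuous. This theorem has since been applied to maximally monotone operators [3].

The proofs in [4, 6, 10] share an auxiliary step: a compact set, together with all of its approximations, is shown to be relatively compact. See [4, Lemma 4.3], [6, Lemma 21] and [10, Lemma A.1].

### 1.2 Contribution

Let $T_n^{\mathcal X}$ and $T_n^{\mathcal Y}$ denote encoding followed by decoding in the two spaces. One can choose $\varphi_n$ so that the $n$-th architecture is close to $T_n^{\mathcal Y}\circ G\circ T_n^{\mathcal X}$. The difficulty is that $T_n^{\mathcal Y}$ approaches the identity only on fixed compact sets, while its arguments $G(T_n^{\mathcal X}f)$, $f\in K$, move with $n$. In [4], all of these arguments are therefore placed in one compact set.

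It suffices, however, to consider arguments at which convergence would fail. Along a subsequence these converge, and a convergent sequence together with its limit is already compact. This leads to the following.

- **A proof without auxiliary results.** We prove [4, Theorem 4.5] under its original hypotheses, directly from the definitions. The compactness lemma [4, Lemma 4.3] and the composition result [4, Corollary 4.4] are both dispensed with. We know of no earlier proof of the full theorem other than the one in [4].
- **A weaker hypothesis on the decoders.** Continuity of the output decoders can replace uniform continuity.

The choice of $\varphi_n$ is taken from [4]. Testing compact convergence along convergent sequences of points is the idea of *continuous convergence*, which goes back to Hahn [5] and Carathéodory [1]. Its usefulness for compositions is classical; see [9, Chapter 3, §1]. A similar subsequence is also extracted in the proof of [4, Lemma 4.3], where it serves to prove compactness. Our contribution is to apply this idea to the approximation error itself.

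### 1.3 Outline

Section 2 recalls the hypotheses on the spaces. Section 3 contains the theorem and its proof, followed by a comparison with the original argument and the extension to continuous decoders.

### 1.4 Notation

We write $\mathbb K$ for $\mathbb R$ or $\mathbb C$, $|\cdot|$ for the Euclidean norm on $\mathbb K^a$, and $\mathcal C(\mathcal X,\mathcal Y)$ for the continuous maps between metric spaces $(\mathcal X,d_{\mathcal X})$ and $(\mathcal Y,d_{\mathcal Y})$. We often write $Tf$ for $T(f)$, also when $T$ is nonlinear.

## 2 Approximation properties

The two properties below were introduced in [4, Section 3] as *encoder-decoder approximation properties* (EDAPs). Each requires that encoding followed by decoding approximates the identity.

**Definition 2.1 (Input-EDAP).** A metric space $\mathcal X$ has the input-EDAP with encoders $E_n^{\mathcal X}:\mathcal X\to\mathbb K^{a_n}$ and decoders $D_n^{\mathcal X}:\overline{E_n^{\mathcal X}(\mathcal X)}\to\mathcal X$, $n\in\mathbb N$, if the following hold.

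- (I1) There are numbers $r(n)>0$ such that every compact $K\subseteq\mathcal X$ satisfies $\sup_{f\in K}|E_n^{\mathcal X}f|\le r(n)$ for all $n$ beyond some index depending on $K$.
- (I2) Each $D_n^{\mathcal X}$ is continuous.
- (I3) The maps $T_n^{\mathcal X}:=D_n^{\mathcal X}\circ E_n^{\mathcal X}$ converge to the identity uniformly on every compact subset of $\mathcal X$.

**Definition 2.2 (Output-EDAP).** A metric space $\mathcal Y$ has the output-EDAP with encoders $E_n^{\mathcal Y}:\mathcal Y\to\mathbb K^{b_n}$ and decoders $D_n^{\mathcal Y}:\mathbb K^{b_n}\to\mathcal Y$, $n\in\mathbb N$, if the following hold.

- (O1) Each $E_n^{\mathcal Y}$ is continuous.
- (O2) Each $D_n^{\mathcal Y}$ is uniformly continuous.
- (O3) The maps $T_n^{\mathcal Y}:=D_n^{\mathcal Y}\circ E_n^{\mathcal Y}$ converge to the identity uniformly on every compact subset of $\mathcal Y$.

Neither space is assumed complete, and $E_n^{\mathcal X}$ need not be continuous. The examples in [4] include separable normed spaces with the bounded approximation property and, as input spaces, Wasserstein spaces over $\mathbb R^d$ and Skorohod spaces.

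## 3 Universal operator approximation theorem

We first specify the class from which the finite-dimensional maps are drawn, following [4, Section 4].

**Definition 3.1 (Universal function approximator).** Let $\mathcal F$ be a set of possibly discontinuous functions between spaces $\mathbb K^a$ and $\mathbb K^b$ of varying dimensions. It is a universal function approximator if, for all $a,b\in\mathbb N$, compact $B\subseteq\mathbb K^a$, continuous $h:B\to\mathbb K^b$ and $\delta>0$, some $\varphi:\mathbb K^a\to\mathbb K^b$ in $\mathcal F$ satisfies $|\varphi-h|\le\delta$ on $B$.

**Theorem 3.2 (Gödeke and Fernsel [4, Theorem 4.5]).** *Let $\mathcal X$ have the input-EDAP and $\mathcal Y$ the output-EDAP, with any given encoders and decoders as in Definitions 2.1 and 2.2. Let $\mathcal F$ be a universal function approximator and $G\in\mathcal C(\mathcal X,\mathcal Y)$. Then there are $\varphi_n\in\mathcal F$ such that the architectures $G_n:=D_n^{\mathcal Y}\circ\varphi_n\circ E_n^{\mathcal X}$ satisfy*
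$$\sup_{f\in K}d_{\mathcal Y}(Gf,\,G_nf)\xrightarrow{n\to\infty}0\qquad\text{for every compact }K\subseteq\mathcal X .$$

**Proof.** *Choice of $\varphi_n$.* By (I2) and (O1), the map $h_n:=E_n^{\mathcal Y}\circ G\circ D_n^{\mathcal X}$ is continuous on the compact set
$$B_n:=\big\{x\in\overline{E_n^{\mathcal X}(\mathcal X)}:|x|\le r(n)\big\}.$$
By (O2), we can take $\varphi_n\in\mathcal F$ so close to $h_n$ that $d_{\mathcal Y}\big(D_n^{\mathcal Y}h_n(x),D_n^{\mathcal Y}\varphi_n(x)\big)\le 1/n$ for all $x\in B_n$. Setting $x=E_n^{\mathcal X}f$ gives
$$d_{\mathcal Y}\big(T_n^{\mathcal Y}G\,T_n^{\mathcal X}f,\;G_nf\big)\le\frac1n\qquad\text{whenever }|E_n^{\mathcal X}f|\le r(n).\tag{1}$$

*Convergence.* Suppose the claim fails for some compact $K$. Then there are $\varepsilon>0$, an infinite set $J\subseteq\mathbb N$ and points $f_n\in K$ with $d_{\mathcal Y}(Gf_n,G_nf_n)\ge\varepsilon$ for all $n\in J$. After shrinking $J$, we have $f_n\to f$ for some $f\in K$. Here and below, limits are taken along $J$.

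By (I3) on $K$, also $T_n^{\mathcal X}f_n\to f$. Hence $Gf_n$ and $g_n:=G\,T_n^{\mathcal X}f_n$ both tend to $Gf$. In particular,
$$L:=\{g_n:n\in J\}\cup\{Gf\}$$
is compact, being a convergent sequence together with its limit. By (I1), estimate (1) applies to $f_n$ for all large $n\in J$, so
$$
\begin{aligned}
\varepsilon&\le d_{\mathcal Y}(Gf_n,g_n)+d_{\mathcal Y}\big(g_n,T_n^{\mathcal Y}g_n\big)+d_{\mathcal Y}\big(T_n^{\mathcal Y}g_n,G_nf_n\big)\\
&\le d_{\mathcal Y}(Gf_n,g_n)+\sup_{g\in L}d_{\mathcal Y}\big(g,T_n^{\mathcal Y}g\big)+\frac1n .
\end{aligned}
$$
The first term tends to $0$ because $Gf_n$ and $g_n$ have the same limit, and the second does so by (O3). This contradicts $\varepsilon>0$. $\qquad\blacksquare$

**Remark 3.3 (Comparison with the original proof).** After choosing $\varphi_n$, the proof in [4] relies on four further steps.

1. If maps $F_n$ converge to a continuous $F$ uniformly on compact sets and send compact sets to relatively compact sets, then $F(K)\cup\bigcup_nF_n(K)$ is relatively compact. This is proved by distinguishing two cases [4, Lemma 4.3].
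2. Uniform continuity on the closure of this union yields a convergence result for compositions [4, Corollary 4.4].
3. The sets $T_n^{\mathcal X}(K)$ are shown to be relatively compact for large $n$, so that this result applies.
4. The result is applied repeatedly to obtain $T_n^{\mathcal Y}\circ G\circ T_n^{\mathcal X}\to G$.

The convergence argument above replaces all four steps. It uses the continuity of $G$ at a single point and (O3) on a single convergent sequence.

**Remark 3.4 (The compactness lemma is not used implicitly).** Take $G_n=T_n^{\mathcal Y}\circ G\circ T_n^{\mathcal X}$ in the convergence argument, so that the third term vanishes. The argument then works for arbitrary maps $T_n^{\mathcal X},T_n^{\mathcal Y}$ that converge to the identity uniformly on compact sets. For such maps, the union in step 1 need not be relatively compact.

For example, let $(e_j)$ be the standard basis of $\mathcal X=\ell^2$ and let $K=\{0\}\cup\{e_1/j:j\ge2\}$. Define
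$$T_n^{\mathcal X}(e_1/j):=e_1/j+e_j/n\quad(j\ge2),\qquad T_n^{\mathcal X}f:=f\quad\text{otherwise}.$$
Then $\|T_n^{\mathcal X}f-f\|\le1/n$ for all $f$. Yet no $T_n^{\mathcal X}(K)$ is relatively compact, since it contains infinitely many points at mutual distance at least $\sqrt2/n$.

### 3.1 Approximation with continuous decoders

Hypothesis (O2) entered only in the choice of $\varphi_n$, where it is needed only on a bounded set.

**Corollary 3.5.** *Theorem 3.2 remains true if (O2) is replaced by continuity of each $D_n^{\mathcal Y}$.*

**Proof.** Choose $R_n>0$ with $|h_n|\le R_n$ on the compact set $B_n$. The decoder $D_n^{\mathcal Y}$ is uniformly continuous on the closed ball of radius $R_n+1$ about $0$ in $\mathbb K^{b_n}$. Hence there is $\delta_n\in(0,1]$ such that points of this ball at distance at most $\delta_n$ have images at distance at most $1/n$. Any $\varphi_n\in\mathcal F$ with $|\varphi_n-h_n|\le\delta_n$ on $B_n$ maps $B_n$ into this ball and therefore yields (1). The convergence argument is unchanged. $\qquad\blacksquare$

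For instance, one may enforce positive outputs by taking $\mathbb K=\mathbb R$, $\mathcal Y=(0,\infty)$, $E_n^{\mathcal Y}=\log$ and $D_n^{\mathcal Y}=\exp$. This decoder violates (O2) for the usual metric but is covered by Corollary 3.5.

## 4 Conclusion

We proved the main theorem of Gödeke and Fernsel from one finite-dimensional approximation for each $n$, one subsequence and one three-term estimate. Since hypotheses and conclusion are unchanged, the proof serves equally for the applications of that theorem in [4], including DeepONets, BasisONets and frame architectures. Verifying the EDAPs for a particular space remains a separate task. Like the original argument, ours gives no rate of convergence.
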